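\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\par\noindent\textit{#1: }}{\hfill$\blacksquare$\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Empirical Bayes Estimation without Quasiconcavity:\\ Limits of Automatic Relevance Determination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In regularized linear regression, automatic relevance determination (ARD) occurs when the empirical Bayes estimate of the regularization parameter is infinite. For homogeneous regularizers with an isotropic prior, Yoshida and Watanabe showed that this happens exactly when the response lies in a certain ellipsoid, provided that the marginal likelihood is quasiconcave. With $m$ whitened features, the threshold on the norm of the response is then $\sqrt m$. We determine what remains true for the same regularizers without quasiconcavity. For every design with $m\ge2$, the set of responses giving ARD can approximate any symmetric convex body between the unit ball and the ellipsoid, and no other body. For whitened features and regularizers invariant under sign changes and permutations, the ellipsoid is always correct if and only if $m\le3$, and for each fixed degree the worst threshold is asymptotic to $\sqrt{2\log(2m)}$. For convex regularizers, the worst threshold is asymptotic to $(32\rho)^{1/4}$ as the stable rank $\rho$ of the design grows, and the lasso in the singular basis attains this value. Finally, every convex homogeneous regularizer, isotropic or not and with any design, produces ARD on pure noise with probability at least an absolute constant. This fails without convexity.
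\end{abstract}

\section{Introduction}
A regularized regression fit depends on a regularization parameter, which the empirical Bayes method chooses by maximizing the marginal likelihood. The maximizer can be infinite. The prior then collapses to the origin and the features leave the model. This is the mechanism of automatic relevance determination (ARD) \cite{mackay,tipping}.

The responses that trigger ARD are known exactly in a few models. These are ridge with the identity design \cite{nakajima}, the one-parameter lasso \cite{yw18}, and the group lasso with one or three whitened features \cite{yw}. In each case the branch condition is $\|\Phi^\tp y\|_2\le\|\Phi\|_F$, where $\Phi$ is the design matrix and $y$ the response. Yoshida and Watanabe \cite{yw} proved that this condition is correct for every homogeneous regularizer with an isotropic prior, provided that the marginal likelihood is quasiconcave. They conjectured quasiconcavity for ridge, lasso and group lasso. Their condition comes from an expansion at infinity, and quasiconcavity is what makes it global.

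For a Gaussian prior, ARD is the event that a variance component is estimated as zero. The likelihood equation of that model can have high degree \cite{gdp}, but the probability of a zero estimate under pure noise can be computed from the spectrum of the design \cite{cr}. In a fixed regular model with a growing sample, the probability of such a boundary estimate tends to $1/2$ \cite{chernoff}. These results rely on conjugacy or on asymptotics. We know of no earlier bound that is uniform over regularizers and designs.

How much of the branch condition survives when quasiconcavity is not assumed? This paper answers the question for three classes of regularizers. There are four contributions, of which the first three concern isotropic priors.
\begin{enumerate}
\item For every design with at least two features, we characterize the possible sets of ARD responses up to arbitrarily small error. They are the symmetric convex bodies between the unit ball and the ellipsoid of the branch condition.
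\item For $m$ whitened features and the sign and permutation symmetries considered in \cite{yw}, we find the exact worst-case threshold. It equals $\sqrt m$ precisely when $m\le3$, and for a fixed degree it grows like $\sqrt{2\log(2m)}$.
\item For convex regularizers and designs of large stable rank $\rho$, we show that the worst-case threshold is $(1+o(1))(32\rho)^{1/4}$. The lasso in the singular basis is asymptotically extremal.
\item For every convex homogeneous regularizer and every design, we prove that ARD occurs on pure noise with probability at least an absolute constant. Symmetry alone gives no such bound.
\end{enumerate}

\section{Problem Statement}
This section fixes the model, which is that of \cite{yw}, and defines the set under study. We write $|\cdot|$ for the Euclidean norm.

\subsection{Regularized Linear Regression Model}
Let $\Phi\in\R^{n\times m}$ be nonzero, and let
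\begin{equation}
y\mid w\sim\mathcal N(\Phi w,I_n),\qquad p(w\mid\lambda)\propto e^{-\lambda h(w)}.
\end{equation}
A \emph{regularizer of degree} $\kappa>0$ is a measurable function $h$ with $h(aw)=|a|^\kappa h(w)$ for $a\in\R$ and $\int e^{-h}<\infty$. Let $W$ have the density $p(\cdot\mid1)$. We call $h$
\begin{itemize}
\item \emph{isotropic} if $E[WW^\tp]$ is a finite multiple of $I$, which is the moment condition of \cite[Thm.~2]{yw};
\item \emph{invariant} if it is unchanged by sign changes and permutations of the coordinates, as in \cite[Lemma~1]{yw}.
\end{itemize}
Ridge, lasso and group lasso with a single group are isotropic, invariant and convex. The design is \emph{whitened} if $\Phi^\tp\Phi=nI$. Its \emph{stable rank} is $\rho=\|\Phi\|_F^2/\|\Phi\|_\op^2$, which equals $m$ under whitening.

We use the standard polar decomposition of such priors \cite{fos}. Write $h(w)=(|w|/\varrho(w/|w|))^\kappa$, and put $R=h(W)^{1/\kappa}$ and $V=W/R$. Then $R$ and $V$ are independent, and $R^\kappa$ has the Gamma distribution with shape $m/\kappa$. Moreover, $V=\varrho(\theta)\theta$, where $\theta$ has density proportional to $\varrho^m$ on the sphere. The law of $V$ is the \emph{cone measure} of $h$. Convergence of measures will always mean weak convergence with supports in a common ball.

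\subsection{Empirical Bayes Estimation}
The estimator $\hat\lambda$ maximizes the marginal likelihood $Z(\lambda)$ over $(0,\infty]$, where $Z(\infty)$ is the likelihood of $w=0$. With $t=\lambda^{-1/\kappa}$ and $X=\Phi W$,
\begin{equation}\label{eq:L}
L_t(y):=\frac{Z(\lambda)}{Z(\infty)}=E\,e^{t\ip yX-t^2|X|^2/2}=1+E\,k_y(tX),
\qquad k_y(x):=e^{-|x|^2/2}\cosh\ip yx-1 .
\end{equation}
For $y$ in a bounded set, $|k_y(x)|$ is at most a constant times $\min(1,|x|^2)$.

Only the projection of $y$ onto the range $\cH$ of $\Phi$ matters, so we take $y\in\cH$ and put $d=\dim\cH$. The \emph{ARD region} is
\begin{equation}
\cA(h,\Phi)=\{y\in\cH:\ L_t(y)\le1\text{ for all }t>0\}.
\end{equation}
It consists of the responses for which $\infty$ maximizes $Z$. In its interior, $\infty$ is the only maximizer, because $L_t$ is convex and $L_t(0)<1$. Outside it, $\hat\lambda$ is finite and positive, because $L_t\to0$ as $t\to\infty$. Rescaling $X$ does not change $\cA$. In particular, for a whitened design we may take $X=W$ in the coordinates $\Phi^\tp y/\sqrt n$.

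The \emph{threshold} $r(h,\Phi)$ is the largest $r$ such that $|y|\le r$ implies $y\in\cA$. Let
\[
\cB=\{y\in\cH:|y|\le1\},\qquad \cE=\{y\in\cH:|\Phi^\tp y|\le\|\Phi\|_F\}.
\]
In this notation, \cite[Thm.~2]{yw} gives $\cA=\cE$ when $h$ is isotropic and $Z$ is quasiconcave for all $y$. Under whitening, $\cE=\sqrt m\,\cB$.

\section{Main Theorems}
This section treats general, invariant and convex regularizers in turn, and then the probability of ARD. The longer proofs are in the Appendix. The external results that we use are stated as (F1)--(F5) in Appendix~\ref{app:facts}.

\subsection{ARD Regions for General Regularizers}
\begin{theorem}\label{th:general}
Let $m\ge2$, $\kappa>0$ and $\Phi\neq0$. The ARD region of every isotropic regularizer is a symmetric convex body between $\cB$ and $\cE$. Conversely, let $\cK$ be a symmetric convex body with $\cB\subseteq\cK\subseteq\cE$, and let $0<\epsilon<1$. There is an isotropic regularizer of degree $\kappa$, smooth and positive away from the origin, such that
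\begin{equation}\label{eq:sandwich}
(1-\epsilon)\cK\subseteq\cA(h,\Phi)\subseteq(1+\epsilon)\cK .
\end{equation}
\end{theorem}

Thus the branch condition is always necessary, but isotropy guarantees only the threshold $1$. At the other extreme, every design has a regularizer for which the branch condition is almost exact. By John's theorem \cite{john}, every symmetric convex body in $\R^m$ has a linear image between $\cB$ and $\sqrt m\,\cB$. Under whitening, the ARD condition can therefore approximate any norm, up to a linear change of variables.

The theorem follows from the next three statements.

\begin{proposition}\label{pr:basic}
For every regularizer, $\cA$ is closed, convex and symmetric, and it contains $\cB$. If $h$ is isotropic, then $\cA\subseteq\cE$.
\end{proposition}
\begin{pf}
Each $L_t$ is a finite, even, convex function of $y$. If $|y|\le1$, then $k_y\le0$, since $\cosh u\le e^{u^2/2}$. If $E[WW^\tp]=\sigma^2I$, dominated convergence gives the expansion of \cite[Prop.~5]{yw}:
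\begin{equation}\label{eq:local}
\lim_{t\to0}\frac{L_t(y)-1}{t^2}=\frac{\sigma^2}2\left(|\Phi^\tp y|^2-\|\Phi\|_F^2\right).
\end{equation}
This limit is positive outside $\cE$.
\end{pf}

\begin{proposition}\label{pr:construct}
In the setting of Thm.~\ref{th:general}, there is a finitely supported even probability measure $\nu^*$ on $\R^m\setminus\{0\}$, with second-moment matrix proportional to $I$, that has the following property. If the cone measures of regularizers $h_j$ of degree $\kappa$ converge to $\nu^*$, then $h_j$ satisfies \eqref{eq:sandwich} for all large $j$.
\end{proposition}
\begin{pf}
A measure on the vertices of a cube produces $\cE$. Adding a pair of atoms cuts this region by a slab of prescribed width. Measures placed at widely separated scales act at different values of $t$, so the cuts can be combined. Appendix~\ref{app:construct} gives the details.
\end{pf}

\begin{lemma}\label{le:spikes}
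Let $m\ge2$ and $\kappa>0$. Let $\nu$ be a finitely supported even probability measure on $\R^m\setminus\{0\}$ with second-moment matrix proportional to $I$. Then $\nu$ is a limit of cone measures of isotropic regularizers of degree $\kappa$ that are smooth and positive away from the origin. If $\nu$ is uniform on $\{\pm e_1,\dots,\pm e_m\}$, they can also be chosen invariant.
\end{lemma}
\begin{pf}
Let the atoms be $\pm v_i$, each with mass $p_i$. After an arbitrarily small displacement, the $v_i$ span distinct lines. For small $\delta$, take spherical caps of area $\delta p_i|v_i|^{-m}$ centered at $\pm v_i/|v_i|$. Choose a smooth even $\varrho$, with $\delta\le\varrho\le\max_i|v_i|$, that equals $|v_i|$ on these caps and equals $\delta$ outside them except on a set of area $\delta^2$. The density $\varrho^m$ gives mass $\delta p_i$ to each cap and $O(\delta^2)$ to the rest of the sphere. Hence the cone measures converge to $\nu$ as $\delta$ and the displacement tend to zero.

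Their second moments converge as well. Composing the regularizers with linear maps tending to $I$ therefore makes them exactly isotropic and preserves the limit. For the atoms $\pm e_i$, let $\varrho$ depend only on the distance to this set. No displacement or correction is then needed.
\end{pf}

\subsection{Threshold for Invariant Regularizers}
For a whitened design, let $r_{m,\kappa}$ be the infimum of $r(h,\Phi)$ over isotropic invariant regularizers of degree $\kappa$.

\begin{theorem}\label{th:invariant}
Let the design be whitened and fix $\kappa>0$.
\begin{enumerate}
\item If $m\le3$, then $\cA=\cE$ for every isotropic invariant regularizer.
\item If $m\ge4$, then $r_{m,\kappa}<\sqrt m$.
\item As $m\to\infty$, $r_{m,\kappa}^2=2\log(2m)+o(1)$.
\end{enumerate}
\end{theorem}

The first part extends the branch condition of \cite[Thm.~1]{yw}, proved there for group lasso with $m=1,3$, to the whole invariant class. The second part shows that this extension stops at $m=3$. In the third part, the leading term is the universal threshold of Donoho and Johnstone \cite{dj}. All three parts come from an exact formula.

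\begin{proposition}\label{pr:exact}
Let $F_r(u)=e^{-u^2/2}\bigl(1+(\cosh(ru)-1)/m\bigr)$. Then
\[
r_{m,\kappa}=\sup\{r\ge0:\ E\,F_r(tR)\le1\text{ for all }t>0\}.
\]
\end{proposition}
\begin{pf}
Let $S$ be a uniformly random signed permutation matrix. Then $E\ip y{Sx}^2=|x|^2|y|^2/m$ and $|\ip y{Sx}|\le|x||y|$. Hence $E\ip y{Sx}^{2k}\le(|x||y|)^{2k}/m$ for all $k\ge1$. Summing the series of $\cosh$ gives $L_t(y)\le E\,F_{|y|}(tR|V|)$ for invariant $h$. Since $F_r$ increases with $r$, conditioning on $V$ shows that $r_{m,\kappa}$ is at least the supremum.

Conversely, suppose that $E\,F_r(tR)>1$. Along the invariant regularizers of Lemma~\ref{le:spikes}, $L_t(re_1)$ converges to $E\,F_r(tR)$. For $m=1$ the two are equal. Thus $re_1\notin\cA$ for some admissible $h$.
\end{pf}

\begin{pf}[Proof of Thm.~\ref{th:invariant}]
If $m\le3$, then $m^{k-1}\le(2k-1)!!$, that is, $m^{k-1}/(2k)!\le1/(2^kk!)$ for $k\ge1$. Comparing power series gives $F_{\sqrt m}\le1$. With Prop.~\ref{pr:basic}, this proves the first part.

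Next, $F_{\sqrt m}(u)=1+(m-3)u^4/24+O(u^6)$, uniformly in $u$. If $m\ge4$, then $E\,F_{\sqrt m}(tR)>1$ for some small $t$. The inequality persists for $r$ slightly below $\sqrt m$, which proves the second part.

For the third part, fix $\epsilon>0$. If $r^2=2\log(2m)-\epsilon$, then $F_r(u)\le e^{-u^2/2}+e^{-\epsilon/2}$. This is at most $1$ for $u\ge u_0(\epsilon)$. For $0\le u\le u_0$ and large $m$,
\[
\frac{\cosh(ru)-1}m\le\frac{r^2e^{ru_0}}m\cdot\frac{u^2}2\le\frac{u^2}2,
\]
so again $F_r(u)\le1$. If instead $r^2=2\log(2m)+\epsilon$, then $F_r(u)\ge e^{\epsilon/2}e^{-(u-r)^2/2}$. For $t=r(m/\kappa)^{-1/\kappa}$, we have $tR-r=O_P(r/\sqrt m)$, which tends to zero in probability. Hence $E\,F_r(tR)>1$ for large $m$.
\end{pf}

\subsection{Threshold for Convex Regularizers}
\begin{theorem}\label{th:convex}
For every $\epsilon>0$ there is $\rho_0$ such that
\begin{equation}\label{eq:cvxlower}
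r(h,\Phi)\ge(1-\epsilon)(32\rho)^{1/4}
\end{equation}
for every design of stable rank $\rho\ge\rho_0$ and every convex isotropic regularizer. Conversely, let $\Phi$ be any nonzero design and $U$ an orthogonal matrix of its right singular vectors. Then $h(w)=\|U^\tp w\|_1$ satisfies $r(h,\Phi)<(32\rho)^{1/4}$.
\end{theorem}

For a whitened design we may take $U=I$. The threshold of the ordinary lasso is then $(1+o(1))(32m)^{1/4}$, and no convex isotropic regularizer has an asymptotically smaller one.

The lower bound needs the following estimate. We claim no novelty for estimates of this type. Brazitikos and Milman \cite{bm} obtain lower-deviation bounds by the same device of Gaussian tilting, with a sharper result in the isotropic case.

\begin{lemma}\label{le:laplace}
Let $X$ be even and log-concave with covariance $\Sigma\preceq I$, and suppose that $\tr\Sigma\ge\rho\ge2$. Then, for an absolute constant $C$ and all $s>0$,
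\[
\log E\,e^{-s|X|^2/2}\le-\frac{s\rho}2\left(1-C\sqrt{s\log\rho}\right).
\]
\end{lemma}
\begin{pf}
We tilt the law gradually by a Gaussian factor, more slowly in directions where the variance has become large. Klartag's Poincar\'e inequality \cite{klartag} limits the rate at which the variance can be lost. Appendix~\ref{app:laplace} gives the details.
\end{pf}

\begin{pf}[Proof of Thm.~\ref{th:convex}]
Rescale $X$ so that its covariance has operator norm $1$ and trace $\rho$. For a unit vector $u\in\cH$, write $X=\xi u+X_\perp$ with $X_\perp\perp u$.

\emph{The lasso.} Let $u$ be the leading left singular vector. Then $\xi$ has density $e^{-\sqrt2|\xi|}/\sqrt2$ and is independent of $X_\perp$. Take $r=(32\rho)^{1/4}>2$ and $t=2\sqrt2/r$. By Jensen's inequality, $E\,e^{-t^2|X_\perp|^2/2}\ge e^{-t^2\rho/2}=e^{-r^2/8}$. Keeping only $\xi>0$ and substituting $x=t\xi$, we get
\[
L_t(ru)\ge e^{-r^2/8}\,\frac r4\int_0^\infty e^{rx/2-x^2/2}dx
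=\frac r4\int_{-r/2}^\infty e^{-x^2/2}dx>\frac r2>1 .
\]
Hence $ru\notin\cA$.

\emph{The lower bound.} Convexity of $h$ makes $X$ log-concave. Fix $\theta\in(0,1)$, put $r=\theta^3(32\rho)^{1/4}$, and let $u$ be any unit vector. H\"older's inequality gives $\log L_t(ru)\le I_1+I_2$, where
\[
I_1=\theta\log E\exp\frac{tr\xi-t^2\xi^2/2}{\theta},\qquad
I_2=(1-\theta)\log E\exp\frac{-t^2|X_\perp|^2}{2(1-\theta)} .
\]
The covariance of $X_\perp$ has trace at least $\rho-1$. If $\rho$ is large in terms of $\theta$, Lemma~\ref{le:laplace} gives
\begin{equation}\label{eq:I2}
I_2\le-\theta^4t^2\rho/2\qquad(0<t\le\rho^{-1/8}).
\end{equation}
Since $I_2$ decreases in $t$, we have $I_2\le-\theta^4\rho^{3/4}/2$ for $t\ge\rho^{-1/8}$. Also $I_1\le r^2/2\le3\sqrt\rho$ for all $t$. Thus $I_1+I_2<0$ for $t\ge\rho^{-1/8}$.

For smaller $t$, put $b=(r-\theta^2\sqrt2/t)_+$. The inequality of arithmetic and geometric means gives $(32\rho)^{1/4}\le\sqrt2/t+t\sqrt\rho$, and hence $b\le\theta^3t\sqrt\rho$. Moreover,
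\[
tr\xi-t^2\xi^2/2\le b^2/2+t(r-b)\xi .
\]
The number $v=t(r-b)/\theta$ satisfies $0\le v\le\min(\theta\sqrt2,\,tr/\theta)$. By (F2), $E\,e^{v\xi}\le(1-v^2/2)^{-1}$. Therefore $I_1\le b^2/2+C_\theta t^2r^2$. Together with \eqref{eq:I2}, this gives
\[
I_1+I_2\le t^2\left(C_\theta r^2-(\theta^4-\theta^6)\rho/2\right).
\]
The right side is negative for large $\rho$, because $r^2\le6\sqrt\rho$. Thus $ru\in\cA$ for every $u$. Taking $\theta^3\ge1-\epsilon$ and using the convexity of $\cA$ proves \eqref{eq:cvxlower}.
\end{pf}

\subsection{Probability of ARD under Pure Noise}
ARD is meant to remove features that carry no signal. Let $\gamma$ be the standard Gaussian measure on $\cH$, so that $\gamma(\cA)$ is the probability of ARD when $w=0$.

\begin{theorem}\label{th:prob}
\begin{enumerate}
\item There is an absolute constant $c>0$ such that $\gamma(\cA(h,\Phi))\ge c$ for every convex regularizer $h$, isotropic or not, and every nonzero design $\Phi$.
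\item For $m\ge2$ and a design of rank $d\ge1$, the infimum of $\gamma(\cA)$ over isotropic regularizers is $P(\chi_d^2\le1)$.
\item For whitened designs, the infimum of $\gamma(\cA)$ over isotropic invariant regularizers tends to $0$ as $m\to\infty$.
\end{enumerate}
\end{theorem}

The first part covers every norm, including overlapping group lasso norms with a common regularization parameter. It does not follow from Thm.~\ref{th:convex}, since a typical noise vector has length about $\sqrt d$, far above the threshold.

The second part is immediate from Thm.~\ref{th:general} with $\cK=\cB$. The third uses the mechanism of Hartigan's example for normal mixtures \cite{hartigan} and is proved in Appendix~\ref{app:hartigan}. The first part rests on two propositions. In both, $X$ is any random vector with an even log-concave density, $\Sigma$ is its covariance, $D=\|\Sigma\|_F$, and $L_t$ is defined by the expectation in \eqref{eq:L}. Constants are absolute, and $L^p$ norms refer to $\gamma$.

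\begin{proposition}\label{pr:smooth}
For $|t|\le2$ and $k\le4$, we have $\|\partial_t^kL_t\|_{L^1}\le C(1+D)^C$.
\end{proposition}
\begin{pf}
For the lasso, $L_t$ with $t\ne0$ belongs to no $L^p$ with $p>1$, so we work with logarithmic moments. Stochastic localization bounds these moments, and complex hypercontractivity converts them into derivative bounds. Appendix~\ref{app:smooth} gives the details.
\end{pf}

\begin{proposition}\label{pr:decay}
We have $\int\sup_{1\le t\le2}L_t^{1/4}\,d\gamma\le CD^{-1/16}$.
\end{proposition}
\begin{pf}
If no eigenvalue of $\Sigma$ is large, a quadratic test shows that each $L_t$ is usually very small. A large eigenvalue is removed by induction on the dimension. Appendix~\ref{app:decay} gives the details.
\end{pf}

\begin{pf}[Proof of Thm.~\ref{th:prob}, first part]
Rescale $X$ so that $D=1$. For an interval $I$, the set $\cA_I=\{y:L_t(y)\le1\text{ for all }t\in I\}$ is closed, convex and symmetric. By the Gaussian correlation inequality (F5), it suffices to cover $(0,\infty)$ by a bounded number of intervals with $\gamma(\cA_I)$ bounded below.

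\emph{Large $t$.} Apply Prop.~\ref{pr:decay} to $2^jX$. By Markov's inequality, the complement of $\cA_{[2^j,2^{j+1}]}$ has measure at most $C4^{-j/16}$. Summing over $j$ gives an absolute $T\ge1$ with $\gamma(\cA_{[T,\infty)})\ge1/2$.

\emph{Small $t$.} Let $Q(y)=\ip{\Sigma y}y-\tr\Sigma$ and $Y=\int_0^1|\partial_t^4L_t|\,dt$. Since $L_t$ is even in $t$, Taylor's formula gives
\[
L_t\le1+t^2Q/2+t^3Y/6\qquad(0\le t\le1).
\]
The variable $Q$ has mean $0$, variance $2$ and a bounded fourth moment. Hence the mean of its negative part is bounded below, and $\gamma(Q\le-c_0)\ge2c_0$ for an absolute $c_0>0$. By Prop.~\ref{pr:smooth}, there is an absolute $\delta\in(0,1)$ with $\gamma(\delta Y>c_0)\le c_0$. With probability at least $c_0$, therefore,
\begin{equation}\label{eq:smallt}
L_t\le1-c_0t^2/3\qquad\text{for all }0<t\le\delta .
\end{equation}

\emph{Intermediate $t$.} Since $\int L_t\,d\gamma=1$, we have $\int(1-L_t)_+\,d\gamma=\frac12\|L_t-1\|_{L^1}$. This quantity is nondecreasing in $t$ by \eqref{eq:mehler}. By \eqref{eq:smallt}, it is at least $2\eta:=c_0^2\delta^2/3$ for $t\ge\delta$. As $(1-L_t)_+\le1$, it follows that $\gamma(L_t\le1-\eta)\ge\eta$ for each $t\ge\delta$.

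Proposition~\ref{pr:smooth}, applied to $TX$, bounds $\|\partial_tL_t\|_{L^1}$ on $[\delta,T]$ by an absolute constant $C_T$. If $I\subseteq[\delta,T]$ has length at most $\eta^2/(2C_T)$, then $\int_I|\partial_tL_t|\,dt$ exceeds $\eta$ with probability at most $\eta/2$. Hence $\gamma(\cA_I)\ge\eta/2$. A bounded number of these intervals covers $[\delta,T]$.
\end{pf}

\section{Discussion}
\subsection{The Role of Quasiconcavity}
For $m$ whitened features and isotropic regularizers, the results compare as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Additional assumption & Worst-case threshold\\
\hline
None & $1$\\
Invariance, fixed degree & $\sqrt{2\log(2m)+o(1)}$\\
Convexity, with or without invariance & $(1+o(1))(32m)^{1/4}$\\
Quasiconcavity of $Z$ for all $y$ \cite{yw} & $\sqrt m$\\
\hline
\end{tabular}
\end{center}
If $y$ is interior to $\cE$ and lies outside $\cA$, then by \eqref{eq:local} the function $L_t(y)$ starts at $1$, falls below $1$, and later exceeds $1$. It is therefore not quasiconcave. Theorem~\ref{th:convex} gives such responses for the whitened lasso whenever $m>32$, so the lasso case of \cite[Conj.~1]{yw} fails there. We have not tried to minimize this dimension.

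\subsection{On the Use of the Branch Condition}
It was proposed in \cite{yw} to test $y\in\cE$ before optimizing $\lambda$. For isotropic regularizers, a failed test always proves that $\hat\lambda$ is finite. A passed test does not prove that $\hat\lambda=\infty$, and for the whitened lasso it overstates the threshold by a factor of order $m^{1/4}$. For designs of large stable rank, the test $|y|\le(1-\epsilon)(32\rho)^{1/4}$ is valid for all convex isotropic regularizers, and the constant $32$ cannot be increased.

\section{Conclusion}
We characterized the ARD regions of isotropic homogeneous regularizers up to approximation. We found the worst-case threshold exactly for invariant regularizers with whitened designs, and asymptotically for convex regularizers with designs of large stable rank. We also showed that convexity guarantees ARD on pure noise with probability bounded below, independently of the dimension and the design. Our proof gives no useful numerical value for this probability. Whether the best constant is $1/2$, the value in regular boundary problems, remains open.

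\appendices

\section{Results Used from the Literature}\label{app:facts}
Except in Appendix~\ref{app:construct}, $c$ and $C$ denote positive absolute constants, and subscripts such as $q$ indicate dependence on a parameter.

\textbf{(F1)} Linear images of log-concave vectors are log-concave. For such a vector, any seminorm and $q\ge2$, we have $(E\|X\|^q)^{1/q}\le C_q(E\|X\|^2)^{1/2}$. An even log-concave density on $\R$ with variance $\sigma^2$ is bounded by $C/\sigma$. See \cite{bgvv}.

\textbf{(F2)} An even log-concave variable $\xi$ satisfies $E\xi^{2k}\le(2k)!\,(E\xi^2/2)^k$ for $k\ge1$. This is the moment comparison for distributions with increasing hazard rate \cite{bmp}, applied to $|\xi|$.

\textbf{(F3)} A log-concave law on $\R^k$ with covariance $I$ satisfies $\Var f\le C\log(k+1)\,E|\nabla f|^2$ \cite[Thm.~1.2 and (1.4)]{klartag}. A law whose density is $e^{-s|x|^2/2}$ times a log-concave function satisfies $\Var f\le s^{-1}E|\nabla f|^2$ (Brascamp--Lieb; see \cite[(1.7)]{klartag}).

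\textbf{(F4)} Let $U_z$ be the Mehler operator, which multiplies Hermite polynomials of degree $k$ by $z^k$. For $p>1$, it is a contraction on $L^p(\gamma)$ in every dimension if $|p-2|\,|1-z^2|\le p(1-|z|^2)$ \cite{weissler,epperson}. For $1<p\le2$, this condition holds whenever $|\operatorname{Im}z|\le\sqrt{p-1}\,(1-|z|^2)$. For real $z\in[-1,1]$, we have $U_zf(y)=E f(zy+\sqrt{1-z^2}\,G)$ with $G\sim\gamma$. In that case $U_z$ is a contraction on $L^1$, and direct integration gives
\begin{equation}\label{eq:mehler}
U_zL_t=L_{zt}.
\end{equation}

\textbf{(F5)} Closed symmetric convex sets satisfy $\gamma(\cK_1\cap\cK_2)\ge\gamma(\cK_1)\gamma(\cK_2)$ \cite{royen}.

\section{Proof of Prop.~\ref{pr:construct}}\label{app:construct}
Here $y$ ranges over $2\cK$, and constants may depend on objects already chosen. For a finite, compactly supported measure $\nu$ on $\R^m$, put
\[
J_\nu(y,t)=\int E\,k_y(tR\Phi v)\,\nu(dv).
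\]
If $\nu$ is the cone measure of $h$, then $L_t(y)=1+J_\nu(y,t)$. The functional $J_\nu$ is linear in $\nu$, and
\begin{equation}\label{eq:J}
J_\nu\ge-\nu(\R^m),\qquad |J_\nu(y,t)|\le C_\nu\min(1,t^2).
\end{equation}
Write $\nu^{(a)}$ for the image of $\nu$ under $v\mapsto av$, so that $J_{\nu^{(a)}}(y,t)=J_\nu(y,at)$.

Call $\nu$ \emph{inner} if, for some $c>0$, we have $J_\nu(y,t)\le-c\min(1,t^2)$ for all $y\in(1-\epsilon)\cK$ and $t>0$. Dilations and positive combinations of inner measures are inner. Call $\nu$ \emph{outer} if every $y$ on the boundary $\mathcal S$ of $(1+\epsilon)\cK$ has some $t$ with $J_\nu(y,t)>0$. By compactness, finitely many values of $t$ then suffice, with a uniform positive margin. A cone measure that is inner and outer gives \eqref{eq:sandwich}, because $\cA$ is convex and contains $0$.

\emph{Stability.} Let $\nu$ be finitely supported outside $\ker\Phi$, and let $\nu_j\to\nu$. The function $E\,k_y(tR\Phi v)/\min(1,t^2)$ is bounded for bounded $v$. For $v\notin\ker\Phi$, dominated convergence extends it to a jointly continuous function of $(y,t,v)$ with $t\in[0,\infty]$, whose value at $t=\infty$ is $-1$. Uniform continuity near the atoms of $\nu$ gives
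\[
\sup_{y,t}\frac{|J_{\nu_j}(y,t)-J_\nu(y,t)|}{\min(1,t^2)}\to0 .
\]
Hence each of the two properties passes from $\nu$ to $\nu_j$ for large $j$. All measures below are even and finitely supported outside $\ker\Phi$. It remains to construct one that is inner, outer and isotropic.

\emph{Step 1: the ellipsoid.} Let $v_1,\dots,v_m$ be an orthonormal basis of right singular vectors of $\Phi$. Let $\nu_0$ be the uniform probability on the points $\sum_i\pm v_i$. Its second-moment matrix is $I$, and $|\Phi v|=\|\Phi\|_F$ on its support. Therefore
\[
\int(1+k_y(s\Phi v))\,\nu_0(dv)=e^{-s^2\|\Phi\|_F^2/2}\prod_i\cosh\bigl(s\ip{\Phi^\tp y}{v_i}\bigr)
\le e^{-s^2(\|\Phi\|_F^2-|\Phi^\tp y|^2)/2}.
\]
On $(1-\epsilon)\cE$ this gives $J_{\nu_0}\le E\,e^{-ct^2R^2}-1$, so $\nu_0$ is inner.

\emph{Step 2: one cut.} Fix $z\in\mathcal S$. Choose a unit vector $u\in\cH$ with $\ip zu=(1+\epsilon)b$, where $b=\max_{y\in\cK}\ip yu$. Since $\cB\subseteq\cK$, we have $b\ge1$. Put
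\[
g(x,t)=E\bigl[e^{-t^2R^2/2}\cosh(tRx)\bigr]-1,\qquad \bar g(x)=\sup_{t>0}g(x,t).
\]
We have $\bar g(1)=0$. For $x>1$, the supremum is positive, as small $t$ shows. It is also attained, because $g$ tends to $0$ as $t\to0$ and to $-1$ as $t\to\infty$. Since $g$ is strictly increasing in $x\ge0$, the function $\bar g$ is strictly increasing on $[1,\infty)$.

Choose $\beta$ with $\bar g(b)<\beta<\bar g((1+\epsilon)b)$, and choose $v$ with $\Phi v=u$. Define
\[
\nu_z=\tfrac12(\delta_v+\delta_{-v})+\beta\nu_0^{(a)},\qquad\text{so that}\qquad
J_{\nu_z}(y,t)=g(\ip yu,t)+\beta J_{\nu_0}(y,at).
\]
Since $J_{\nu_0}\ge-1$, we have $J_{\nu_z}(z,t)>0$ for some $t$.

We claim that $\nu_z$ is inner for large $a$. As $s\to\infty$, $J_{\nu_0}(y,s)\to-1$ uniformly in $y$. Choose $T\ge1$ with $\beta J_{\nu_0}(y,s)\le-(\beta+\bar g(b))/2$ for $s\ge T$. Let $y\in(1-\epsilon)\cK$. If $at\ge T$, then $J_{\nu_z}\le-(\beta-\bar g(b))/2$. If $at\le T$, then $J_{\nu_z}\le Ct^2-\beta ca^2t^2/T^2$, which is at most $-t^2$ for large $a$. This proves the claim.

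\emph{Step 3: combining the cuts.} By compactness of $\mathcal S$, there are inner measures $\nu_1,\dots,\nu_N$ and positive numbers $t_1,\dots,t_N,\eta$ such that every $y\in\mathcal S$ has an index $j$ with $J_{\nu_j}(y,t_j)\ge\eta$. The measure $\nu=\sum_{i=1}^NM^{-i}\nu_i^{(M^i)}$ is inner. For such $y$ and $j$, \eqref{eq:J} gives
\[
M^jJ_\nu(y,t_jM^{-j})=\sum_iM^{j-i}J_{\nu_i}(y,t_jM^{i-j})\ge\eta-C\sum_{i\ne j}M^{-|i-j|}.
\]
Here $C$ does not depend on $M$, so $\nu$ is outer for large $M$.

\emph{Step 4: isotropy.} Let $S=\int vv^\tp\nu(dv)$. Let $\tilde\nu_0$ be the image of $\nu_0$ under $(I-S/\tau)^{1/2}$. For large $\tau$, it avoids $\ker\Phi$ and is inner by stability. The measure $\nu+\tau a^{-2}\tilde\nu_0^{(a)}$ is inner and has second-moment matrix $\tau I$. By \eqref{eq:J}, the added term lowers $J$ by at most $\tau a^{-2}$, so the sum is outer for large $a$. Dividing by its total mass gives $\nu^*$.

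\section{Proof of Lemma~\ref{le:laplace}}\label{app:laplace}
We begin with a variance bound. Let $\zeta$ be centered and log-concave with covariance $I$. Let $K\ge1$ and $K\ge\mu_1\ge\mu_2\ge\dots\ge0$, with $\sum_i\mu_i\le\rho$. We claim that
\begin{equation}\label{eq:var}
\Var\sum_i\mu_i\zeta_i^2\le CK\rho\log\rho .
\end{equation}
Split the indices into $I_0=\{i\le\rho\}$ and $I_j=\{2^{j-1}\rho<i\le2^j\rho\}$ for $j\ge1$. Since $\mu_i\le\min(K,\rho/i)$, we have $\sum_{i\in I_j}\mu_i^2\le2^{1-j}K\rho$. By (F3), applied to the marginal on $I_j$, the sum over this block has variance at most $C2^{-j}K\rho\log(2^j\rho)$. Adding the standard deviations proves \eqref{eq:var}.

We may assume that $\Sigma$ is nonsingular. For $M\succeq0$, tilt the law of $X$ by $e^{-\ip{Mx}x/2}$. The tilted law is even and log-concave. Let $A(M)$ be its covariance, and put $P(M)=K(KI+A(M))^{-1}$. The map $P$ is locally Lipschitz on the positive semidefinite cone and satisfies $0\preceq P\preceq I$. Hence the equation $M_s'=P(M_s)$, $M_0=0$, has a global solution with $0\preceq M_s\preceq sI$.

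Along this solution, put $\Psi(s)=\tr(PA)$. Differentiation gives
\[
\frac d{ds}\log E\,e^{-\ip{M_sX}X/2}=-\frac{\Psi}2,\qquad
\Psi'=\tr(P^2A')=-\frac12\Cov\bigl(\ip{P^2X}X,\ip{PX}X\bigr),
\]
where the covariance is taken under the tilted law. The matrices $A^{1/2}PA^{1/2}$ and $A^{1/2}P^2A^{1/2}$ have eigenvalues at most $K$ and traces at most $\Psi$. By \eqref{eq:var}, $\Psi'\ge-CK\rho\log\rho$ whenever $\Psi\le\rho$. Since $\Sigma\preceq I$, we also have $\Psi(0)\ge(1-1/K)\rho$. Thus $\Psi(s)\ge\rho(1-1/K-CKs\log\rho)$, and
\[
\log E\,e^{-s|X|^2/2}\le\log E\,e^{-\ip{M_sX}X/2}\le-\frac{s\rho}2\Bigl(1-\frac1K-CKs\log\rho\Bigr).
\]
If $s\log\rho\le1$, take $K=(s\log\rho)^{-1/2}$. Otherwise the lemma is trivial for $C\ge1$.

\section{Proof of Prop.~\ref{pr:smooth}}\label{app:smooth}
Put $\Lambda=1+D$.

\emph{Step 1: logarithmic moments.} We show that
\begin{equation}\label{eq:logmom}
\int L_1|\log L_1|^6\,d\gamma\le C\Lambda^C .
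\end{equation}
We use Eldan's stochastic localization \cite{eldan,lv} in its filtering form; see \cite[Sec.~3]{klartag}. Let $\theta_s=sX+B_s$, where $B$ is an independent Brownian motion. Given the observations up to time $s$, the law of $X$ is tilted by $e^{\ip{\theta_s}x-s|x|^2/2}$. Let $a_s$, $A_s$ and $T_s$ be its mean, covariance and third central moment tensor. Then $\tilde B_s=\theta_s-\int_0^sa_u\,du$ is a Brownian motion, $a_0=0$, and
\[
da=A\,d\tilde B,\qquad dA_{ij}=\sum_kT_{ijk}\,d\tilde B_k-(A^2)_{ij}\,ds .
\]
The vector $\theta_1$ has density $L_1$ with respect to $\gamma$. It\^o's formula for the normalizing constant of the tilt gives
\begin{equation}\label{eq:ito}
\log L_1(\theta_1)=\int_0^1\ip{a_s}{d\tilde B_s}+\frac12\int_0^1|a_s|^2ds .
\end{equation}
For $\Gamma=\tr A^2$ and $v_k=\sum_{i,j}A_{ij}T_{ijk}$, we have
\[
d\Gamma=2\ip v{d\tilde B}+(|T|^2-2\tr A^3)\,ds,
\]
where $|T|^2=\sum T_{ijk}^2$. With $\omega=\min(\sqrt\Gamma,1/s)$, we claim that
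\begin{equation}\label{eq:tensor}
|v|^2\le C\omega\Gamma^2,\qquad |T|^2\le C\omega\Gamma .
\end{equation}
The bounds with $\sqrt\Gamma$ come from \cite{lv}, and growth bounds with $1/s$ come from \cite{chen,kl}. We include a proof, ordering the eigenvalues as in \cite{guan}.

Let $\zeta,\zeta'$ be independent samples from the centered conditional law. By (F3), $\|A\|_\op\le\omega$. By (F1),
\[
|v|^2\le\|A\|_\op E\ip{A\zeta}\zeta^2\le C\omega\Gamma^2,\qquad
|T|^2=E\ip\zeta{\zeta'}^3\le CE\ip{A\zeta}\zeta^{3/2}\le C\Gamma^{3/2}.
\]
Now diagonalize $A$, with eigenvalues $\alpha_1\le\alpha_2\le\cdots$. Let $N_k$ be the matrix $(T_{ijk})_{i,j\le k}$, extended by zeros. The Cauchy--Schwarz inequality and (F3) give
\[
\|N_k\|_F^2=E\bigl[\zeta_k\ip{N_k\zeta}\zeta\bigr]\le\sqrt{\alpha_k}\,\bigl(4s^{-1}\alpha_k\|N_k\|_F^2\bigr)^{1/2}.
\]
By symmetry of $T$, $|T|^2\le3\sum_k\|N_k\|_F^2\le12\Gamma/s$. This proves \eqref{eq:tensor}.

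Let $\tau$ be the minimum of $1$ and the first time that $\Gamma=4\Lambda^2$. Note that $\Gamma_0=D^2\le\Lambda^2$. Before $\tau$, both the drift and the rate of quadratic variation of $\log\Gamma$ are at most $C\Lambda$. The exponential martingale inequality gives $P(\tau\le u)\le e^{-c/(\Lambda u)}$ for $u\le c/\Lambda$. Hence $E\tau^{-q}\le C_q\Lambda^q$ for every $q>0$.

By \eqref{eq:tensor}, the drift of $\Gamma^6$ is at most $C_1\Gamma^6/s$. Thus $s^{-C_1}\Gamma_s^6$ is a nonnegative local supermartingale from time $\tau$ on. Treating the events $\{s\le\tau\}$ and $\{s>\tau\}$ separately, we obtain
\[
E\Gamma_s^6\le(4\Lambda^2)^6E\tau^{-C_1}\le C\Lambda^C\qquad(s\le1).
\]
The martingale $a_s$ has total quadratic variation $\int_0^s\Gamma_u\,du$. The Burkholder--Davis--Gundy inequality, whose constants do not depend on the dimension, gives $E|a_s|^{12}\le C\Lambda^C$ for $s\le1$. A second application, to \eqref{eq:ito}, proves \eqref{eq:logmom}.

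\emph{Step 2: derivatives.} We decompose by level sets, as in Yano's extrapolation argument \cite{yano}. Let $f=L_4$. Write $f=\sum_{j\ge2}f_j$, where $f_2=f\mathbf 1\{f\le e^2\}$ and $f_j=f\mathbf 1\{e^{j-1}<f\le e^j\}$ for $j\ge3$. Step 1, applied to $4X$, gives $\|f_j\|_{L^1}\le C\Lambda^Cj^{-6}$. For $p=1+1/j$ we have $\int f_j^p\,d\gamma\le e\|f_j\|_{L^1}$. Since $\|f_j\|_{L^1}\le1$ and $1/p\ge2/3$,
\[
\|f_j\|_{L^p}\le e\|f_j\|_{L^1}^{2/3}\le C\Lambda^Cj^{-4}.
\]
By (F4), $U_z$ is a contraction on $L^p$ for all $z$ within distance $1/(4\sqrt j)$ of $[-1/2,1/2]$. The map $z\mapsto U_zf_j$ is holomorphic there, by density of the polynomials. For $z\in[-1/2,1/2]$ and $k\le4$, Cauchy's estimate gives
\[
\|\partial_z^kU_zf_j\|_{L^1}\le k!\,(4\sqrt j)^k\|f_j\|_{L^p}\le C\Lambda^Cj^{-2}.
\]
These bounds are summable in $j$. By \eqref{eq:mehler}, $L_t=U_{t/4}f$. Hence $t\mapsto L_t$ is a $C^4$ map from $[-2,2]$ into $L^1$ with the stated bounds. Its derivatives agree almost everywhere with the pointwise derivatives, which exist because $X$ has moments of all orders.

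\section{Proof of Prop.~\ref{pr:decay}}\label{app:decay}
Write $N(X)=\int\sup_{1\le t\le2}L_t^{1/4}\,d\gamma$, with $N=1$ in dimension zero, and let $\sigma^2=\|\Sigma\|_\op$. We prove three estimates.

\emph{(A) A bound for all $X$.} Since $\sup_{1\le t\le2}L_t\le L_1+\int_1^2|\partial_tL_t|\,dt$, Prop.~\ref{pr:smooth} gives $N(X)\le C(1+D)^C$.

\emph{(B) The case $D\ge2$ and $\sigma^2\le\sqrt D$.} Let $Q(y)=\ip{\Sigma y}y-\tr\Sigma$ and $\mathcal T=\{Q\le D^2/8\}$. The Gaussian moment bound $\|Q\|_{L^q}\le C_qD$ gives $\gamma(\mathcal T^c)\le C_qD^{-q}$ for every $q\ge2$.

Fix $t\in[1,2]$. The measure $L_t\,d\gamma$ is the law of $tX+G$, with $G\sim\gamma$ independent of $X$, and
\[
Q(tX+G)=Q(G)+2t\ip{\Sigma X}G+t^2\ip{\Sigma X}X .
\]
By (F1), the middle term has $q$-th moment norm at most $C_q(\tr\Sigma^3)^{1/2}\le C_qD^{5/4}$. For the last term, apply Lemma~\ref{le:laplace} to $\Sigma^{1/2}X/\sigma^2$, with $\rho=D^2/\sigma^4\ge D$ and $s=c/\log\rho$ for a small $c$. Markov's inequality gives
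\[
P\bigl(\ip{\Sigma X}X\le D^2/4\bigr)\le e^{s\rho/8}e^{-s\rho/4}=e^{-c\rho/(8\log\rho)}.
\]
Consequently, $\int_{\mathcal T}L_t\,d\gamma\le C_qD^{-q}$ for every $q$. H\"older's inequality then gives, again for every $q$,
\[
\int L_t^{1/4}d\gamma\le\Bigl(\int_{\mathcal T}L_t\,d\gamma\Bigr)^{1/4}+\gamma(\mathcal T^c)^{3/4}\le C_qD^{-q}.
\]
Let $t_i=1+i/\ell$ for $0\le i\le\ell$. Linear interpolation gives
\[
\sup_{1\le t\le2}L_t\le\max_iL_{t_i}+\frac1\ell\int_1^2|\partial_t^2L_t|\,dt .
\]
By Prop.~\ref{pr:smooth}, $N(X)\le(\ell+1)C_qD^{-q}+(CD^C/\ell)^{1/4}$. Take $\ell=\lceil D^{C+4}\rceil$ and $q=C+5$. This gives $N(X)\le C'/D$ for an absolute $C'$.

\emph{(C) The case $\sigma^2>\sqrt D$.} Choose coordinates $X=(\xi,X_\perp)$ and $y=(y_1,y_\perp)$ in which $\Var\xi=\sigma^2$. For $t\ge1$,
\[
ty_1\xi-t^2\xi^2/2\le y_1^2-\xi^2/4 .
\]
Let $X'$ have the law of $X_\perp$ after tilting the law of $X$ by $e^{-\xi^2/4}$. It is even and log-concave in one dimension fewer. If $L'_t$ is defined from $X'$, then
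\[
L_t(y)\le e^{y_1^2}\bigl(E\,e^{-\xi^2/4}\bigr)L'_t(y_\perp)\qquad(t\ge1).
\]
By (F1), $E\,e^{-\xi^2/4}\le C/\sigma$. Also $\int e^{y_1^2/4}d\gamma=\sqrt2$. Therefore
\[
N(X)\le C_2\sigma^{-1/4}N(X')\le C_2D^{-1/16}N(X').
\]

To conclude, fix $D_0\ge2$ with $C_2D_0^{-1/16}\le1$. Estimates (A) and (B) give an absolute $M\ge1$ such that $N(X)\le M$ whenever $D\le D_0$ or $\sigma^2\le\sqrt D$. In the remaining case, (C) gives $N(X)\le N(X')$. Induction on the dimension shows that $N\le M$ for every even log-concave vector. Substituting $N(X')\le M$ in (C) proves the proposition when $\sigma^2>\sqrt D$. In the other case it follows from (B) for $D\ge2$ and from (A) for $D<2$.

\section{Proof of the Third Part of Thm.~\ref{th:prob}}\label{app:hartigan}
Take $\kappa=2$ and put $R_m=R\sqrt{2/m}$, so that $mR_m^2$ has the $\chi^2_m$ distribution. Along the invariant regularizers of Lemma~\ref{le:spikes}, with $t=u\sqrt{2/m}$, the function $L_t(y)-1$ converges pointwise to
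\[
\Delta_m(y,u)=\frac1m\sum_{i=1}^mg_m(y_i,u),\qquad g_m(x,u)=E\bigl[e^{-u^2R_m^2/2}\cosh(uR_mx)\bigr]-1 .
\]
By Fatou's lemma, the infimum in the theorem is at most $\gamma(\Delta_m(\cdot,u)\le0\text{ for all }u>0)$.

Let $g(x,u)=e^{-u^2/2}\cosh(ux)-1$. Under the standard normal law, these functions have mean zero and covariance $\cosh(uu')-1$. If $R_m'$ is an independent copy of $R_m$, it follows that
\[
\|g_m(\cdot,u)-g(\cdot,u)\|_{L^2}^2=E\cosh(u^2R_mR_m')-2E\cosh(u^2R_m)+\cosh(u^2).
\]
This tends to zero, because $R_m\to1$ in probability and $E\,e^{aR_m^2}\to e^a$ for every $a$. By the central limit theorem, the finite-dimensional distributions of $\sqrt m\,\Delta_m$ converge to those of a centered Gaussian process with covariance $\cosh(uu')-1$.

Fix $\ell$ and consider the points $u=M,2M,\dots,\ell M$. As $M\to\infty$, the correlations of the limit process between distinct points tend to zero. The probability that it is nonpositive at all $\ell$ points therefore tends to $2^{-\ell}$. Letting $m$, then $M$, and then $\ell$ tend to infinity completes the proof.

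\end{document}
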